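# A short proof that the local linear smoother is nearly minimax at a point

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan showed that a local linear smoother with a suitable kernel and bandwidth has asymptotic minimax efficiency at least 89.6% for estimating a regression function at a point. His lower bound uses a modulus of continuity and the numerically computed minimax risk for a bounded normal mean. We give a short proof that needs neither and yields 90%.

The regression function has a bounded second derivative and a bounded value at the point. The conditional variance is bounded, and the design density is Hölder continuous and bounded below at the point. The smoother carries the customary term $n^{-2}$ in its denominator. The lower bound comes from integrating the information inequality against a normal density, along the dilations of one quadratic spline.

## 1 Introduction

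Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from a joint density $f$, and consider estimating

$$m(x_0)=E_f(Y\mid X=x_0) \tag{1.1}$$

under squared error loss. When $m''$ is bounded, the best rate for the risk is $n^{-4/5}$ (Stone (1980)). Constant factors are compared through the *minimax efficiency* of an estimator, which is the square root of the ratio of the minimax risk to the estimator's maximum risk. The hard part is to bound the minimax risk from below. Two methods have given explicit constants.

1. **Hardest linear subproblem.** Following Donoho and Liu (1991), Fan (1993) finds an extremal pair for a modulus of continuity. He reduces the segment joining the pair to a bounded normal mean problem, and takes the minimax risk of that problem from a numerical table. The local linear smoother is found to have efficiency at least 89.6%.

2. **Augmented van Trees inequality.** Young (2026) applies an information inequality to a segment of the same kind. The proof is elementary, but the upper and lower risk bounds differ by a factor 1.37. This corresponds to an efficiency of about 85%.

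Our aim is to reach Fan's constant by an argument as short as the second. We replace the segment by a curve of bumps that widen as they grow. The derivative along this curve is a trapezoid, so the Fisher information can be read off directly. One integration then gives efficiency at least 90%, under Condition 1 below. The only facts we quote are Hoeffding's inequality and three values of the gamma function.

The result being reproved is Theorem 3 in the preliminary version of Fan (1993), which we call *the report*. We keep the report's constraint $|m''|\le C$. From the journal version we take two conventions that make the risks finite: a bound on $|m(x_0)|$, and the term $n^{-2}$ in the smoother. Remark 1 explains why the statement needs such repairs.

Section 2 defines the smoother and section 3 bounds its risk. Section 4 states the efficiency theorem and the lower bound. Section 5 discusses related work, and section 6 contains the proofs.

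## 2 The local linear smoother

Let $B,b,C$ be the constants of Condition 1 below. Take

$$K(u)=\tfrac34(1-u^2)_+,\qquad h=\left(\frac{15B}{bC^2n}\right)^{1/5}. \tag{2.1}$$

Write $U_j=(X_j-x_0)/h$, $K_j=K(U_j)$ and $S_l=\sum_j K_jU_j^l$. Fan's estimator is

$$\hat m(x_0)=\frac{\sum_j w_jY_j}{\sum_j w_j+n^{-2}},\qquad w_j=h^2K_j(S_2-U_jS_1). \tag{2.2}$$

Apart from the term $n^{-2}$, it is the value at $x_0$ of the least squares line with weights $K_j$. We have

$$\sum_j w_j=h^2(S_0S_2-S_1^2)\ge0,\qquad \sum_j w_jU_j=0,\qquad |w_j|\le h^2K_j(S_2+|S_1|). \tag{2.3}$$

The first inequality is Cauchy–Schwarz, and the last holds because $K_j=0$ when $|U_j|>1$.

## 3 Asymptotic risk

Fix finite positive constants $C,M,B,b,c$, and $0<\alpha\le1$.

**Condition 1.**

i. The regression function is twice differentiable on $\mathbb R$, with $|m''|\le C$ and $|m(x_0)|\le M$.

ii. $\operatorname{Var}(Y\mid X=x)\le B$ for all $x$.

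iii. The marginal density satisfies $f_X(x_0)\ge b$ and $|f_X(x)-f_X(y)|\le c|x-y|^\alpha$ for all $x,y$.

Let $\mathcal C_2$ be the class of joint densities satisfying Condition 1. We assume that it is not empty. (It would be empty for $\alpha>1$.) Let $\mathcal T_2\supset\mathcal C_2$ be the class obtained when the requirement on $m''$ is weakened to

$$|m(x)-m(x_0)-m'(x_0)(x-x_0)|\le \tfrac12C(x-x_0)^2\quad\text{for all }x. \tag{3.1}$$

Put

$$r_n=\frac{C^2h^4}{20}=\frac34\,15^{-1/5}C^{2/5}\left(\frac{B}{bn}\right)^{4/5}. \tag{3.2}$$

**Theorem 1.** *The estimator (2.2) satisfies*

$$\sup_{f\in\mathcal T_2}E_f\big(\hat m(x_0)-m(x_0)\big)^2\le(1+o(1))\,r_n .$$

## 4 Asymptotic minimax theory

For a class $\mathcal F$ of joint densities, let

$$R(n,\mathcal F)=\inf_T\sup_{f\in\mathcal F}E_f\big(T-m(x_0)\big)^2,$$

where $T$ ranges over all measurable functions of the sample.

### 4.1 Efficiency of the smoother

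**Theorem 2.** *Let $\mathcal F$ be $\mathcal C_2$, $\mathcal T_2$, or any class between them. Then*

$$0.81+o(1)\le R(n,\mathcal F)/r_n\le1+o(1),$$

*and the estimator (2.2) has asymptotic minimax efficiency at least 90%:*

$$\liminf_{n\to\infty}\frac{R(n,\mathcal F)}{\sup_{f\in\mathcal F}E_f\big(\hat m(x_0)-m(x_0)\big)^2}\ \ge\ 0.9^2>0.896^2 .$$

In view of Theorem 1, only a lower bound for $R(n,\mathcal C_2)$ is needed.

### 4.2 A curved 1-dimensional subproblem

Write $u=\sqrt C\,|x-x_0|$. For $\theta\ge0$ define

$$m_\theta(x)=\begin{cases}\theta-\tfrac12u^2, & u\le\sqrt\theta,\\[2pt] \tfrac12\big(2\sqrt\theta-u\big)_+^2, & u>\sqrt\theta,\end{cases}\qquad m_{-\theta}=-m_\theta . \tag{4.1}$$

Values and slopes agree where the pieces meet, so $m_\theta'$ is Lipschitz with constant $C$. Also $m_\theta(x_0)=\theta$ and $|m_\theta|\le|\theta|$.

For $\theta\ne0$, the derivative with respect to $\theta$ is a trapezoid:

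$$\partial_\theta m_\theta(x)=\min\Big\{1,\ \big(2-u/\sqrt{|\theta|}\big)_+\Big\}.$$

If $x\ne x_0$, then $m_\theta(x)=0$ for all small $|\theta|$. Hence, for every $x$, the map $\theta\mapsto m_\theta(x)$ is continuously differentiable on $\mathbb R$, with derivative in $[0,1]$. Squaring the trapezoid and integrating gives

$$\int\big(\partial_\theta m_\theta(x)\big)^2dx=2\left(1+\frac13\right)\sqrt{\frac{|\theta|}{C}}=\frac83\sqrt{\frac{|\theta|}{C}}. \tag{4.2}$$

The motive for this choice is as follows. Multiples of a fixed bump obey the curvature bound only up to a certain height, and information inequalities lose accuracy on a short parameter interval. The functions (4.1) obey the bound at every height, and they carry little information when $\theta$ is small.

### 4.3 Fisher information and the minimax lower bound

Let $Z$ be standard normal, with density $\phi$. Set

$$\delta=10^{-2/5}Ch^2,\qquad L=M/\delta,\qquad A=E\sqrt{Z^2+4|Z|^{1/2}}. \tag{4.3}$$

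The scale $\delta$ is chosen so that, with $\theta=\delta t$, the Fisher information for $t$ in the normal submodel of section 6.2 is at most $4|t|^{1/2}$.

**Theorem 3.** *For every $n\ge1$,*

$$R(n,\mathcal C_2)\ge\delta^2\left(\frac{P(|Z|\le L)}{A+2\phi(L)}\right)^2. \tag{4.4}$$

**Remark 1.** The report omits both $n^{-2}$ and $M$. Without $n^{-2}$, the estimator equals $0/0$ with positive probability, and nearly coincident design points make its variance infinite (Seifert and Gasser (1996)).

Without $M$, the minimax risk itself is infinite, except in the degenerate case where (iii) determines $f_X$. Indeed, every admissible marginal dominates $(b-c|x-x_0|^\alpha)_+$. Suppose this function has integral $1-\eta<1$. Place the remaining mass in a bump $(a-c|x-z|^\alpha)_+$, with $z$ far from $x_0$. With probability $\eta^n$ all design points fall in that bump, where $m_\theta$ and $m_{-\theta}$ both vanish. Smoothing these two functions as in section 6.2 shows that the minimax risk is at least $\eta^n\theta^2$, for every $\theta$.

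**Remark 2.** The proof of Theorem 3 uses only one marginal density, and $N(0,B)$ errors. For such errors a conditional quantile of fixed level differs from $m(x_0)$ by a known constant. So (4.4) also bounds the minimax risk over $\mathcal C_2$ for estimating that quantile at $x_0$.

## 5 Discussion

### 5.1 Comparison with the original proof

The original lower bound has five ingredients: an extremal problem for the modulus, a reduction by sufficiency, convergence of the random information, a least favorable prior, and the tabulated bounded normal mean risk. Here they are replaced by (4.2) and the integration of inequality (6.4). In the upper bound, one exponential inequality replaces the moment expansions of a random ratio. We neither use nor reprove the report's general modulus bound for other constraints.

The two proofs also differ in scope. The extremal function in the report is a truncated parabola. It satisfies (3.1), but its slope jumps, so it is not a limit of functions with $|m''|\le C$. The report's calculation therefore applies to $\mathcal T_2$. Theorem 3 holds for the smaller class $\mathcal C_2$. Armstrong and Kolesár (2020) discuss the difference between these two kinds of constraint.

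### 5.2 Relation to other work

The estimator, the bound (3.2) and the use of normal submodels are Fan's.

The information inequality we use is also known, although we derive it in full. Hodges and Lehmann (1951) treated the Cramér–Rao bound as a differential inequality for the bias. Brown and Farrell (1990) and Brown and Low (1991) applied this approach to nonparametric estimation, and the latter compared it with the hardest linear subproblem. Weighted Bayesian forms appear in Borovkov and Sakhanenko (1980) and Gill and Levit (1995).

The closest work is Young (2026). The integrated form of (6.4) is his Theorem 2, with a normal weight and a boundary term. The scaling in (4.1) is the usual renormalization of the problem (Donoho and Low (1992)), and the bump is the familiar minimum-time path under bounded acceleration. Our contribution is the observation that this curve, with a normal weight, is enough to pass Fan's constant.

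## 6 Proof

We take $x_0=0$ throughout.

### 6.1 Proof of Theorem 1

All order symbols are uniform over $\mathcal T_2$. Put $V=\sum_jK_j^2$ and $\epsilon=(nh)^{-2}$. Since $\sum_j w_jX_j=0$, the bias given the design is

$$\frac{\sum_jw_j\{m(X_j)-m(0)-m'(0)X_j\}-n^{-2}m(0)}{\sum_jw_j+n^{-2}}.$$

The variance given the design is at most $B\sum_jw_j^2/(\sum_jw_j+n^{-2})^2$. By (2.3) and (3.1), the conditional mean squared error is therefore at most

$$Q=\frac{\big\{\tfrac12Ch^2S_2(S_2+|S_1|)+M\epsilon\big\}^2+BV(S_2+|S_1|)^2}{(S_0S_2-S_1^2+\epsilon)^2}. \tag{6.1}$$

Each of $S_0,S_1,S_2,V$ is a sum of $n$ independent terms in $[-1,1]$. The denominator in (6.1) is at least $\epsilon^2$, so $Q=O(n^8)$ for every design.

Let $N=nhf_X(0)$. Then $N\ge nhb$, which has order $n^{4/5}$. On $[-h,h]$ we have $|f_X/f_X(0)-1|\le ch^\alpha/b$. The integrals of $K$, $uK$, $u^2K$ and $K^2$ are $1,0,\frac15,\frac35$, so

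$$E(S_0,S_1,S_2,V)=N\big\{(1,0,\tfrac15,\tfrac35)+o(1)\big\}.$$

Hoeffding's (1963) inequality states that a sum of $n$ independent terms in $[-1,1]$ differs from its mean by more than $s$ with probability at most $2e^{-s^2/(2n)}$. Take $s=n^{2/3}=o(N)$. Outside an event of probability at most $8\exp(-n^{1/3}/2)$, the four sums have the same expansion as their means, and then

$$Q=(1+o(1))\left(\frac{C^2h^4}{100}+\frac{3B}{5N}\right)\le(1+o(1))\left(\frac{C^2h^4}{100}+\frac{C^2h^4}{25}\right)=(1+o(1))\,r_n .$$

The exceptional event contributes $O\big(n^8\exp(-n^{1/3}/2)\big)=o(r_n)$ to $EQ$. ∎

### 6.2 Proof of Theorem 3

*The submodel.* For $a\ge b$, let $p_a(x)=\min\{b,(a-c|x|^\alpha)_+\}$. This function satisfies both inequalities in Condition 1(iii). Every marginal density from $\mathcal C_2$ dominates $p_b$, so $\int p_b\le1$. The integral of $p_a$ is continuous in $a$ and tends to infinity. Hence some $p=p_a$ is a density, and $p\le b$.

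For $|t|\le L$, let $E_t$ denote expectation when

$$X_j\sim p,\qquad Y_j\mid X_j\sim N\big(m_{\delta t}(X_j),B\big).$$

Let $T$ be any estimator. Truncation to $[-M,M]$ does not increase its risk on $\mathcal C_2$, so assume $|T|\le M$. Write its maximum risk over $\mathcal C_2$ as $\delta^2\rho^2$, with $\rho\ge0$. Then

$$E_t(T/\delta-t)^2\le\rho^2,\qquad |t|\le L. \tag{6.2}$$

To check this, convolve $m_{\delta t}$ with smooth probability densities whose supports shrink to $0$. The resulting functions satisfy Condition 1(i) and converge pointwise to $m_{\delta t}$. The corresponding sample densities also converge pointwise, so Fatou's lemma gives (6.2).

*The information.* The score is

$$\Lambda_t=B^{-1}\sum_j\big(Y_j-m_{\delta t}(X_j)\big)\,\partial_tm_{\delta t}(X_j),$$

and it has mean zero. By (2.1) and (4.3), $\delta^{5/2}=3B\sqrt C/(2bn)$. So (4.2) and $p\le b$ give

$$E_t\Lambda_t^2=\frac nB\int\big(\partial_tm_{\delta t}\big)^2p\,dx\le\frac{nb\delta^2}{B}\cdot\frac83\sqrt{\frac{\delta|t|}{C}}=4|t|^{1/2}. \tag{6.3}$$

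*The inequality.* Let $e(t)=E_t(T/\delta-t)$, so that $|e(t)|\le\rho$. The estimator is bounded and the errors are normal. Moreover, $m_{\delta t}$ and $\partial_tm_{\delta t}$ are uniformly bounded and continuous in $t$. We may therefore differentiate under the integral sign: $e$ is continuously differentiable, and $1+e'(t)=E_t[(T/\delta-t)\Lambda_t]$. By Cauchy–Schwarz, (6.2) and (6.3),

$$1+e'(t)-te(t)=E_t\big[(T/\delta-t)(\Lambda_t-t)\big]\le\rho\sqrt{t^2+4|t|^{1/2}}. \tag{6.4}$$

After multiplication by $\phi(t)$, the left side becomes $\phi+(\phi e)'$. Integrating over $[-L,L]$ yields

$$P(|Z|\le L)-2\rho\,\phi(L)\le\rho A .$$

Since $T$ was arbitrary, (4.4) follows. ∎

### 6.3 Proof of Theorem 2

We have $L\to\infty$ and $\delta^2/r_n=2\cdot10^{1/5}>3.169$. By Theorem 3,

$$\liminf_{n\to\infty}R(n,\mathcal C_2)/r_n\ge3.169/A^2. \tag{6.5}$$

Write $\mu_s=E|Z|^s=2^{s/2}\,\Gamma\big(\tfrac{s+1}2\big)/\sqrt\pi$. By Cauchy–Schwarz,

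$$A^2\le E|Z|^{0.3}\cdot E\,\frac{Z^2+4|Z|^{1/2}}{|Z|^{0.3}}=\mu_{0.3}\,(\mu_{1.7}+4\mu_{0.2}).$$

Standard values of the gamma function are $\Gamma(0.65)<1.3848$, $\Gamma(1.35)<0.8912$ and $\Gamma(0.6)<1.4892$ (Abramowitz and Stegun (1964), Table 6.1, with $\Gamma(x+1)=x\Gamma(x)$). They give $\mu_{0.3}<0.867$, $\mu_{1.7}<0.907$ and $\mu_{0.2}<0.901$. Hence

$$A^2<0.867\times4.511<3.912 .$$

Since $0.81\times3.912<3.169$, the right side of (6.5) exceeds $0.81$. Combining this with Theorem 1, we obtain for all large $n$

$$0.81\,r_n\le R(n,\mathcal C_2)\le R(n,\mathcal F)\le\sup_{f\in\mathcal F}E_f\big(\hat m(0)-m(0)\big)^2\le(1+o(1))\,r_n .$$

Both assertions follow. ∎

## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions.* National Bureau of Standards.

Armstrong, T. B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11, 1–39. arXiv:1606.01200.

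Borovkov, A. A. and Sakhanenko, A. I. (1980). On estimates of the expected quadratic risk (in Russian). *Probab. Math. Statist.* 1, 185–195.

Brown, L. D. and Farrell, R. H. (1990). A lower bound for the risk in estimating the value of a probability density. *J. Amer. Statist. Assoc.* 85, 1147–1153.

Brown, L. D. and Low, M. G. (1991). Information inequality bounds on the minimax risk (with an application to nonparametric regression). *Ann. Statist.* 19, 329–337.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19, 668–701.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* 20, 944–970.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* 21, 196–216.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

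Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 13–22.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *J. Amer. Statist. Assoc.* 91, 267–275.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1348–1360.

Young, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
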